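\documentclass[twocolumn,amsmath,amssymb,pre]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{How far the dynamical activity is from being a Lyapunov function: \\ Sharp bounds for Markov dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Donsker-Varadhan rate functional $D$ (dynamical activity) need not decrease as a Markov jump process relaxes, even arbitrarily close to the steady state. We ask how close to $D$ a true Lyapunov function can be. For irreducible, time-independent master equations on $n$ states we construct a Lyapunov function $B$, depending only on the one-way fluxes, such that $B\le D\le (n-1)B$. Hence $D$ never exceeds $n-1$ times an earlier value, whatever the rates and the initial distribution. This factor is optimal, even under detailed balance. Smoothness must be given up: a $C^2$ function of the fluxes that is nonincreasing near the steady state, for all generators sharing given nonequilibrium steady fluxes, is constant there to second order. For the time-averaged distribution we find the optimal factor on every network. It is the length $\ell$ of the longest self-avoiding path. Without averaging, on networks with two-way transitions, the optimal factor lies between $\ell$ and a constant times $\ell\min(\ell,\ln n)$. In the linear regime the nonadiabatic entropy production rate also grows by at most a factor $n-1$, a bound which is optimal within a factor of two.
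\end{abstract}

\maketitle

\section{Introduction}

In the linear regime around equilibrium, relaxation obeys two laws: the free energy decreases, and so does the rate at which it is dissipated \cite{jiuli}. The first extends to all Markovian master equations, with relative entropy in place of free energy \cite{schnak}. For the second, two main candidates have been considered. One is the nonadiabatic entropy production rate \cite{esposito}. The other is the Donsker-Varadhan functional \cite{dv}, which is proportional to the excess entropy production rate near equilibrium \cite{minep}. Maes, Neto\v cn\'y and Wynants observed numerically that it often decreases. They proved that it does so at late times under a condition on the generator, and gave examples where it initially grows \cite{maes1,maes2}. Polettini and Esposito \cite{pe} related the two candidates by time reversal, and showed that both can increase for a three-state system prepared arbitrarily close to its steady state.

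We consider an irreducible, time-independent generator $W$ on $n\ge2$ states, with rate $w_{ij}$ for a jump from $j$ to $i$. The distribution $p(t)=U(t)p(0)$, with $U(t)=e^{tW}$, tends to the steady state $p^\ast$. The {\it network} $\mathcal G$ is the directed graph whose edges $\alpha=(j\to i)$ are the transitions with positive rate. Each edge carries a one-way flux $J_\alpha=w_{ij}p_j$. For a function $\xi$ on states we write $\nabla_\alpha\xi=\xi_i-\xi_j$. For a function $Q$ on edges, $(\partial Q)_i$ is the inflow minus the outflow at $i$, so that
\be
Wp=\partial J,\qquad \xi\cdot\partial Q=\sum_\alpha Q_\alpha\nabla_\alpha\xi .
\ee
We call $Q$ {\it balanced} if $\partial Q=0$.

The probability that a trajectory of long duration $T$ spends fractions $p_i$ of its time in the various states decays as $\exp(-TD[p])$, where \cite{dv,maes1}
\be
D[p]=\sup_\xi \mathcal D(J,\xi),\quad
\mathcal D(J,\xi)=\sum_\alpha J_\alpha\big(1-e^{\nabla_\alpha\xi}\big). \label{eq:D}
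\ee
As in Ref.~\cite{pe}, we call $D$ the {\it dynamical activity}. It is a convex, lower semicontinuous function of the fluxes. It satisfies $0\le D\le\sum_\alpha J_\alpha$ and vanishes only at $p^\ast$. The nonadiabatic entropy production rate is
\be
\dot S_{na}=-\dot H=-\sum_\alpha J_\alpha\nabla_\alpha h, \label{eq:Sna}
\ee
where $h_i=\ln(p_i/p_i^\ast)$ and $H=\sum_ip_ih_i$. This too is a function of the fluxes alone, since $h$ is fixed up to a constant by requiring that $e^{-h_j}J_{j\to i}$ be balanced.

The counterexamples of Ref.~\cite{pe} thus concern two functions of the fluxes, both vanishing quadratically at the steady state. Was their failure due to a poor choice within this class? If a better choice exists, how close to the dynamical activity can it be?

Two earlier lines of work come nearest to these questions. Lyapunov functions common to all generators with a given steady {\it state} have been studied in depth \cite{gorban}. Functions of the fluxes instead appear in the theory of compartmental systems and reaction networks, starting with the speed $\|\dot p\|_1$ \cite{maeda} and continuing with general piecewise linear functions \cite{alradhawi,blanchini}. It is known there that such functions can succeed where quadratic ones fail. However, they vanish linearly at the steady state, so they cannot be comparable with $D$. We know of no earlier bound on $D[p(t)]/D[p(0)]$ that is uniform in the rates and in the initial distribution.

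\subsection{Results and plan of the paper}

In Sec.~\ref{smooth} we show that the two counterexamples have a common cause. Fix any steady fluxes that break detailed balance, however weakly. A $C^2$ function of the fluxes that is nonincreasing near the steady state, for every generator having those steady fluxes, must be constant to second order in $p-p^\ast$.

In Secs.~\ref{lyap} and \ref{compare} we drop smoothness and obtain our main result. There is an explicit function $B$ of the fluxes, strictly decreasing away from the steady state, such that for every distribution
\be
B[p]\le D[p]\le (n-1)\,B[p]. \label{eq:sandwich}
\ee
Consequently, for all $p(0)$ and all $t\ge0$,
\be
D[p(t)]\le (n-1)\,D[p(0)]. \label{eq:main}
\ee
No assumption is made on the spectrum, the affinities, or the distance from the steady state. In Sec.~\ref{optimal} we show that $n-1$ is optimal. No other Lyapunov function satisfies Eq.~(\ref{eq:sandwich}) for all generators with a smaller constant.

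We then turn to individual networks. Let $\ell$ be the number of edges in a longest self-avoiding directed path of $\mathcal G$. Let $R(\mathcal G)$ be the supremum of $D[p(t)]/D[p(0)]$ over positive rates on the edges of $\mathcal G$, over $p(0)\ne p^\ast$, and over $t>0$. Define $\bar R(\mathcal G)$ in the same way, replacing $p(t)$ with the mean occupation
\be
\bar p(t)=\frac1t\int_0^tp(t')\,dt' .
\ee
In Secs.~\ref{optimal} and \ref{mean} we prove that, for every network,
\be
\bar R(\mathcal G)=\ell,\qquad \ell\le R(\mathcal G)\le n-1. \label{eq:network}
\ee
If $\mathcal G$ is {\it two-way}, meaning that the reverse of every edge is an edge, we also have
\be
R(\mathcal G)\le c_0\,\ell\,\min(\ell,\ln n) \label{eq:short}
\ee
with an absolute constant $c_0$. Thus the growth of $D$ is uniformly bounded on a family of two-way networks if and only if their self-avoiding paths have bounded length. The proof of Eq.~(\ref{eq:short}) occupies Appendices \ref{appA} and \ref{appB}.

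In Sec.~\ref{nonad} we treat $\dot S_{na}$. In the linear regime, its largest growth factor over $n$-state systems lies between $2\lfloor n^2/4\rfloor/n$ and $n-1$. Long times are discussed in Sec.~\ref{long}.

\subsection{\label{example}Example}

Consider the cascade $0\to1\to\dots\to\ell$, where the first jump has rate $1$ and all later jumps have a large rate $r$. This generator is reducible, which we will repair in Sec.~\ref{optimal}. Choosing $\xi_k=-kx$ in Eq.~(\ref{eq:D}) and letting $x\to\infty$ shows that $D$ equals the total flux.

Start in state $0$, and let $J_k$ be the flux from $k$ to $k+1$. Then $J_0=e^{-t}$, while for $1\le k<\ell$
\be
\dot J_k=r\,(J_{k-1}-J_k),\qquad J_k(0)=0 .
\ee
By induction on $k$, we have $0\le J_k\le1$, and $J_k(t)\to e^{-t}$ as $r\to\infty$ at any $t>0$. Hence $D[p(0)]=1$ and
\be
D[p(t)]\to\ell\,e^{-t},\qquad D[\bar p(t)]\to\ell\,\frac{1-e^{-t}}{t}. \label{eq:cascade}
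\ee
The flux that initially crosses one edge soon crosses all $\ell$ of them. The rise takes a time of order $\ell/r$, but the raised value persists on the slowest time scale of the system. Equation (\ref{eq:main}) says that no arrangement of cycles, driving forces and time scales does better than a cascade through all the states.

\section{Theory and results: Functions of the fluxes}

\subsection{\label{smooth}Obstruction to smooth Lyapunov functions}

Let $n\ge3$, and fix positive balanced fluxes $F$ on $\mathcal G$. For each positive probability vector $p^\ast$, the rates $w_{ij}=F_{j\to i}/p_j^\ast$ define a generator with steady state $p^\ast$ and steady fluxes $F$. The members of this family have the same steady currents and cycle affinities, and differ in their waiting times. With $P=\mathrm{diag}\{p_1^\ast,\dots,p_n^\ast\}$, the matrix $M=WP$ is common to all of them. The kernels of $M$ and $M^T$ consist of the constant vectors, and detailed balance means $M=M^T$.

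Let $\Phi$ be a function of the fluxes, of class $C^2$ near $F$. Assume that each member of the family has a neighborhood of its steady state in which $\dot\Phi\le0$. Write $p_j=p_j^\ast(1+x_j)$, so that $J_{j\to i}=F_{j\to i}(1+x_j)$, and expand
\be
\Phi=\Phi(F)+g\cdot x+\tfrac12\,x\cdot Cx+o(|x|^2).
\ee
The vector $g$ and the symmetric matrix $C$ do not depend on $p^\ast$. We claim that
\be
g=0,\qquad C=-\gamma M\quad\text{for some number }\gamma. \label{eq:nogo}
\ee

Normalization reads $p^\ast\cdot x=0$, and the master equation reads $\dot x_j=(Mx)_j/p_j^\ast$. The part of $\dot\Phi$ linear in $x$ is $\sum_jg_j(Mx)_j/p_j^\ast$, and it must vanish. Since $Mx$ ranges over all vectors with zero sum, $g$ is proportional to $p^\ast$. This holds for every $p^\ast$, so $g=0$. At the next order,
\be
\sum_j\frac{(Cx)_j(Mx)_j}{p_j^\ast}\le0\qquad\text{whenever } p^\ast\cdot x=0. \label{eq:quad}
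\ee

Fix $j$, and let $\Omega_j$ be the open set of vectors $x$ whose entries other than $x_j$ take both signs. Given $x\in\Omega_j$, we can send $p_j^\ast$ to zero while keeping $p^\ast\cdot x=0$ and the other entries of $p^\ast$ bounded away from zero. Equation (\ref{eq:quad}) then gives
\be
(Cx)_j\,(Mx)_j\le0\qquad\text{on }\Omega_j .
\ee
A similar reduction to separate terms is used in Ref.~\cite{alradhawi}. The hyperplane $(Mx)_j=0$ meets $\Omega_j$, because $M_{jj}\ne0$ and $x_j$ is unconstrained. As $(Mx)_j$ changes sign across it, $(Cx)_j$ vanishes on an open piece of this hyperplane, and therefore on all of it. It follows that $C_{jk}=-\gamma_jM_{jk}$ for some numbers $\gamma_j$. The rows of $C$ then sum to zero, and by symmetry so do its columns. Hence the vector $(\gamma_j)$ lies in the kernel of $M^T$ and is constant. This proves Eq.~(\ref{eq:nogo}).

If detailed balance holds, the quadratic part of $\Phi$ is a multiple of $-x\cdot Mx$, the entropy production rate in the linear regime. If it fails, symmetry of $C$ forces $\gamma=0$, and $\Phi$ is constant to second order.

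Both $\dot S_{na}$ and $D$ are smooth at positive fluxes; for $D$ this is because the maximum in Eq.~(\ref{eq:D}) is attained \cite{maes1} and is nondegenerate modulo constants. Their quadratic parts are, respectively,
\be
\frac12\sum_\alpha F_\alpha(\nabla_\alpha x)^2,\quad
\max_\xi\Big[-\xi\cdot Mx-\frac12\sum_\alpha F_\alpha(\nabla_\alpha\xi)^2\Big],
\ee
and both are positive for nonconstant $x$. Therefore {\it every} nonequilibrium family contains counterexamples like those of Ref.~\cite{pe}. The same holds for any $C^2$ function of the fluxes lying between two positive multiples of $D$. This is compatible with convexity of $H$ near a given equilibrium generator \cite{pe}, but it shows that the required nearness is not uniform in the waiting times.

\subsection{\label{lyap}A nonsmooth Lyapunov function}

For $s\ge0$ we define
\be
b_s[p]=\min\big\{\|W\nu\|_1:\ e^{-s}p\le\nu\le e^{s}p\big\}, \label{eq:bs}
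\ee
where the inequalities are entrywise and $\nu$ need not be normalized. This is the least speed compatible with the populations, if each is only known up to a factor $e^{\pm s}$. Writing $\nu_j=v_jp_j$ and $(vJ)_{j\to i}=v_jJ_{j\to i}$, we have $W\nu=\partial(vJ)$, so $b_s$ depends only on the fluxes.

The family $b_s$ connects two familiar monotone quantities. At $s=0$ it is the speed $\|\dot p\|_1$, and for $p>0$ it first vanishes when $2s=\max h-\min h$. It resembles the best approximation functionals of interpolation theory \cite{bergh}. Our Lyapunov function is
\be
B[p]=\sup_{s\ge0}\ b_s[p]\,\sinh s . \label{eq:B}
\ee

To see that it decreases, recall Dobrushin's coefficient \cite{dobrushin}
\be
\delta(t)=\frac12\max_{j,k}\sum_i|U_{ij}(t)-U_{ik}(t)| .
\ee
It is the smallest constant such that $\|U(t)z\|_1\le\delta(t)\|z\|_1$ for all $z$ with zero sum. By irreducibility $U(t)$ has positive entries for $t>0$, so $\delta(t)<1$.

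Let $\nu$ attain the minimum in Eq.~(\ref{eq:bs}) for $p(0)$. The propagator preserves entrywise inequalities, so $U(t)\nu$ is admissible for $p(t)$. Moreover $WU(t)\nu=U(t)W\nu$, and $W\nu$ has zero sum. Hence
\be
b_s[p(t)]\le\delta(t)\,b_s[p(0)],\quad B[p(t)]\le\delta(t)\,B[p(0)]. \label{eq:decay}
\ee

As an illustration, take the one-way ring with three states. There $\|\partial Q\|_1=2(\max Q-\min Q)$, so $b_s$ is the positive part of $2(e^{-s}J_{\max}-e^sJ_{\min})$. Optimizing,
\begin{align}
B&=\big(\sqrt{J_{\max}}-\sqrt{J_{\min}}\,\big)^2,\\
D&=J_1+J_2+J_3-3\,(J_1J_2J_3)^{1/3}.
\end{align}
Both vanish quadratically at the steady state. To leading order the level sets of $D$ are ellipses and those of $B$ are hexagons, which is how $B$ escapes the obstruction of Sec.~\ref{smooth}.

\subsection{\label{compare}Comparison with the dynamical activity}

We first prove $B\le D$. Let $u$ range over the cube $[e^{-s},e^s]^n$, whose sides have half-length $\sinh s$. Since $W\nu$ has zero sum,
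\be
\|W\nu\|_1\sinh s=\max_u\,(-u\cdot W\nu).
\ee
The expression $u\cdot W\nu$ is bilinear, and both variables range over compact convex sets. By the minimax theorem,
\be
b_s[p]\sinh s=\max_u\min_\nu\sum_{j\to i}w_{ij}\nu_j(u_j-u_i).
\ee
For any $u$ in the cube, $\nu_j=p_j/u_j$ is admissible in Eq.~(\ref{eq:bs}). With this choice the sum equals $\mathcal D(J,\ln u)$. Therefore
\be
b_s[p]\sinh s\le\max_{\|\xi\|_\infty\le s}\mathcal D(J,\xi)\le D[p], \label{eq:lower}
\ee
which is the first half of Eq.~(\ref{eq:sandwich}).

For the second half, we begin with a two-valued potential $\xi=2s\,1_A$, where $s\ge0$ and $1_A$ is the indicator of a set of states. Let $J_{\rm out}$ and $J_{\rm in}$ be the total fluxes leaving and entering $A$. Then
\begin{align}
\mathcal D(J,2s1_A)&=J_{\rm out}(1-e^{-2s})+J_{\rm in}(1-e^{2s})\nonumber\\
&=2\big(e^{-s}J_{\rm out}-e^sJ_{\rm in}\big)\sinh s .
\end{align}
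For every admissible $\nu$, the net outflow from $A$ obeys
\be
e^{-s}J_{\rm out}-e^sJ_{\rm in}\le-\sum_{i\in A}(W\nu)_i\le\frac12\|W\nu\|_1 .
\ee
Minimizing over $\nu$, we obtain
\be
\mathcal D(J,2s1_A)\le b_s[p]\sinh s\le B[p]. \label{eq:cut}
\ee

A general potential can be sliced along its level sets, as in proofs of Cheeger's inequality \cite{lawler}. It takes at most $n$ values, so
\be
\xi=\min\xi+\sum_{k=1}^{n-1}2s_k1_{A_k}, \label{eq:slice}
\ee
with $s_k\ge0$ and nested sets $A_k$. Because the sets are nested, no edge enters one of them while leaving another. On a given edge, the nonzero increments of the slices therefore all have the same sign. If $xy\ge0$, then $(1-e^x)(1-e^y)\ge0$, which can be rewritten as
\be
1-e^{x+y}\le(1-e^x)+(1-e^y).
\ee
Applying this repeatedly on each edge, and then using Eq.~(\ref{eq:cut}), we find
\be
\mathcal D(J,\xi)\le\sum_{k=1}^{n-1}\mathcal D(J,2s_k1_{A_k})\le(n-1)B[p].
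\ee
This completes the proof of Eq.~(\ref{eq:sandwich}). In particular, $B$ is finite and vanishes only at $p^\ast$. Combining with Eq.~(\ref{eq:decay}) gives
\be
D[p(t)]\le(n-1)\,\delta(t)\,D[p(0)], \label{eq:maindelta}
\ee
which implies Eq.~(\ref{eq:main}). For three-state systems, such as that of Ref.~\cite{pe}, the dynamical activity can at most double.

\subsection{\label{optimal}Optimality}

Label a longest self-avoiding path of $\mathcal G$ by $0,1,\dots,\ell$. Give its edges the rates of Sec.~\ref{example}, and give all other edges positive rates that vanish with a parameter $\eta$. Start in state $0$. Since $D$ is bounded by the total flux,
\be
0<D[p(0)]\le1+o(1)\qquad(\eta\to0).
\ee
At fixed $r$ and $t$, the fluxes of $p(t)$ and of $\bar p(t)$ converge to those of the cascade. By lower semicontinuity, the lower limits of $D[p(t)]$ and $D[\bar p(t)]$ are at least their values for the cascade. We let $\eta\to0$, then $r\to\infty$, and then $t\to0$. Equation (\ref{eq:cascade}) yields
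\be
R(\mathcal G)\ge\ell,\qquad\bar R(\mathcal G)\ge\ell . \label{eq:sharp}
\ee

On a two-way network this can be done under detailed balance. Take weights $\pi_k=\eta^{\ell-k}$ on the path and $\pi_i=1$ elsewhere, with $0<\eta<1$. Set $w_{k,k+1}=\eta\,w_{k+1,k}$ on the reversed path, and $w_{ij}=\eta^{\ell+1}/\pi_j$ on all remaining edges. Then $w_{ij}\pi_j$ is symmetric, and the added rates vanish with $\eta$.

Hence $R(\mathcal G)=n-1$ whenever some self-avoiding path visits all states, as on rings, rectangular lattices, hypercubes and complete graphs. Finally, suppose that a nonincreasing quantity $\Psi$ satisfies $\Psi\le D\le c\Psi$ for all $n$-state generators, where $\Psi$ may depend on $W$ in any way. Then $D[p(t)]\le cD[p(0)]$, so $c\ge n-1$. In this sense no Lyapunov function is closer to the dynamical activity than $B$.

\section{Additional topics}

\subsection{\label{mean}Mean occupation and the longest path}

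The natural argument of $D$ is the fraction of time that a trajectory spends in each state, whose expectation is $\bar p(t)$. We now prove that on any network
\be
D[\bar p(t)]\le\ell\,D[p(0)]. \label{eq:mean}
\ee
Together with Eqs.~(\ref{eq:main}) and (\ref{eq:sharp}), this establishes Eq.~(\ref{eq:network}).

Fix $\xi$, and let $X_t$ be the jump process started from $p(0)$. If $\bar J$ denotes the fluxes of $\bar p(t)$, then $t\bar J_\alpha$ is the expected number of jumps along $\alpha$ up to time $t$. Thus
\be
t\,\mathcal D(\bar J,\xi)=\mathbb E\sum_{\rm jumps}\big(1-e^{\nabla\xi}\big).
\ee
Erase the loops of the trajectory one at a time. A closed loop contributes at most zero, because $1-e^x\le-x$ and the increments of $\xi$ around it sum to zero. What remains is a self-avoiding path from $X_0$ to $X_t$, with at most $\ell$ jumps. We pad its increments with zeros until there are exactly $\ell$ of them. By concavity of $1-e^x$,
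\be
\sum_{\rm jumps}\big(1-e^{\nabla\xi}\big)\le\ell\Big(1-\frac{u_{X_t}}{u_{X_0}}\Big),\qquad u=e^{\xi/\ell}.
\ee

The remaining step is due to Donsker and Varadhan \cite{dv}. Let $u(t)=U(t)^Tu$, so that $u_j(t)$ is the expectation of $u_{X_t}$ given $X_0=j$. Using $1-y\le-\ln y$ and $\dot u_j=\sum_{i\ne j}w_{ij}(u_i-u_j)$, we obtain
\begin{align}
t\,\mathcal D(\bar J,\xi)&\le-\ell\sum_jp_j(0)\ln\frac{u_j(t)}{u_j(0)}\nonumber\\
&=\ell\int_0^t\mathcal D\big(J(0),\ln u(t')\big)\,dt' .
\end{align}
The integrand is at most $D[p(0)]$. Taking the supremum over $\xi$ proves Eq.~(\ref{eq:mean}).

\subsection{\label{nonad}Nonadiabatic entropy production}

Slicing also limits the concave transients of the relative entropy. Let $f=p/p^\ast$, let $F$ be the steady fluxes, and define
\be
\Sigma(f)=-f\cdot WPf=\frac12\sum_\alpha F_\alpha(\nabla_\alpha f)^2 .
\ee
This is $\dot S_{na}$ to second order in $p-p^\ast$. The evolution $f(t)=P^{-1}U(t)Pf(0)$ makes sense for any real vector $f(0)$, and each $f_i(t)$ is an average of the initial values. We claim that
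\be
\Sigma(f(t))\le(n-1)\,\Sigma(f(0)). \label{eq:linear}
\ee

First let $f(0)=1_A$, and let $F_A$ be the steady flux leaving $A$. Then $\Sigma(1_A)=F_A=\frac12\|WP1_A\|_1$. Since $0\le f(t)\le1$ and $WPf(t)=U(t)WP1_A$ has zero sum,
\be
\Sigma(f(t))\le\tfrac12\|U(t)WP1_A\|_1\le F_A .
\ee
In general, write $f(0)=\min f(0)+\sum_kd_k1_{A_k}$ as in Eq.~(\ref{eq:slice}). Because $\sqrt\Sigma$ is a seminorm that vanishes on constants,
\be
\Sigma(f(t))\le\Big(\sum_kd_k\sqrt{F_{A_k}}\Big)^2\le(n-1)\sum_k\Sigma(d_k1_{A_k}).
\ee
The last sum is at most $\Sigma(f(0))$, again because the increments of the slices have the same sign on each edge. This proves Eq.~(\ref{eq:linear}).

The second-order approximation is easily controlled. Define
\be
\psi(q|a)=q\ln(q/a)-q+a . \label{eq:psi}
\ee
Since $F$ is balanced, Eq.~(\ref{eq:Sna}) becomes $\dot S_{na}=\sum_{j\to i}F_{j\to i}\,\psi(f_j|f_i)$. By Taylor's theorem, $\psi(q|a)=(q-a)^2/2y$ for some $y$ between $q$ and $a$. Hence, for any positive $p(0)$,
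\be
\dot S_{na}(t)\le(n-1)\,\frac{\max f(0)}{\min f(0)}\,\dot S_{na}(0).
\ee

Growth of order $n$ does occur arbitrarily close to the steady state. Take the one-way ring with $n\ge3$ and unit steady fluxes, where $\dot f_i=(f_{i-1}-f_i)/p_i^\ast$. Let $m=\lfloor n/2\rfloor$. Give states $0$ and $m$ equal steady probabilities, and give each other state probability $\eta$. Let $f(0)$ rise linearly by $\epsilon$ from $0$ to $m$, and fall back linearly along the other arc. Then
\be
\Sigma(f(0))=\frac{\epsilon^2}{2}\Big(\frac1m+\frac1{n-m}\Big).
\ee
At time $t=\sqrt\eta$, in the limit $\eta\to0$, the values at $0$ and $m$ have not moved. Every other state has acquired the value of the nearest of these two upstream. Only two steps of height $\epsilon$ remain, so $\Sigma(f(t))\to\epsilon^2$. For any $\epsilon$, the ratio tends to
\be
\frac{2m(n-m)}{n}=\frac{2\lfloor n^2/4\rfloor}{n}>\frac{n-1}{2}.
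\ee
Thus Eq.~(\ref{eq:linear}) is optimal within a factor of two.

\subsection{\label{long}Long-time behavior}

Equation (\ref{eq:maindelta}) gives a form of the monotone return proposed in Refs.~\cite{maes1,maes2} that needs no condition beyond irreducibility. Let $\tau_0$ be the mixing time defined by $\delta(\tau_0)=1/2$. The coefficient $\delta$ is submultiplicative, so for any $\tau\ge\lceil\log_2n\rceil\,\tau_0$,
\be
D[p(t+\tau)]\le\Big(1-\frac1n\Big)D[p(t)].
\ee
When sampled at intervals $\tau$, the dynamical activity decreases from the first sample onwards. This holds for every initial distribution other than $p^\ast$, whether the spectrum is real or complex.

\section{Conclusions and perspectives}

The counterexamples of Polettini and Esposito reflect a general obstruction. Once steady currents flow, no smooth function of the fluxes with a nonzero quadratic part can decrease for all choices of the waiting times. Nevertheless, the dynamical activity stays within a factor $n-1$ of a function of the fluxes that does decrease. In terms of fluctuations, letting a distribution relax multiplies its large deviation cost by at most $n-1$. Averaging it over its relaxation multiplies that cost by at most the length of the longest path. Both factors are optimal.

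Two constants remain undetermined. For networks in which no self-avoiding path visits all states, we do not know whether $R(\mathcal G)=\ell$, or whether the extra factor in Eq.~(\ref{eq:short}) is needed. In the linear regime, our bounds on the growth of $\dot S_{na}$ differ by a factor of less than two, and we do not know whether the one-way ring is extremal.

\appendix

\section{\label{appA}Theory and results: Networks with short paths}

We prove Eq.~(\ref{eq:short}) for a two-way network. Instead of selecting one value of $s$, we sum over dyadic scales, as in the real interpolation method \cite{bergh}:
\be
\tilde B[p]=\sum_{m\ge3}s_m\beta_m,\qquad s_m=2^{-m},\quad\beta_m=b_{s_m}[p].
\ee
By Eq.~(\ref{eq:decay}), $\tilde B$ is nonincreasing in time. With $\kappa=\min(n,3^{\ell+1})$, we will show that for $p>0$
\be
D\le64\,\ell\,\tilde B,\qquad\tilde B\le3\,(25+\log_2\kappa)\,D. \label{eq:two}
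\ee
It follows that
\be
D[p(t)]\le192\,\ell\,(25+\log_2\kappa)\,D[p(0)],
\ee
which implies Eq.~(\ref{eq:short}). If $p(0)$ has null entries, apply this to $(1-\eta)p(0)+\eta p^\ast$ and let $\eta\to0$, using convexity on the right and lower semicontinuity on the left.

The function in Eq.~(\ref{eq:psi}) satisfies $qx-a(e^x-1)\le\psi(q|a)$ for all $x$. Hence, for every $Q\ge0$,
\be
\mathcal D(J,\xi)\le\sum_\alpha\psi(Q_\alpha|J_\alpha)-\xi\cdot\partial Q . \label{eq:fenchel}
\ee
Since $\psi(q|a)\le(q-a)^2/a$, any balanced $Q\ge0$ gives
\be
D\le\sum_\alpha(Q_\alpha-J_\alpha)^2/J_\alpha . \label{eq:chi}
\ee

We also need {\it cycle removal}. Given a real function $Z$ on edges, there is a $Z'$, with each $Z'_\alpha$ between $0$ and $Z_\alpha$, such that
\be
\partial Z'=\partial Z,\qquad\|Z'\|_1\le\tfrac{\ell}{2}\,\|\partial Z\|_1 .
\ee
Indeed, orient each edge according to the sign of $Z$, and subtract circulations until no directed cycle is left. The remainder splits into self-avoiding paths from sources to sinks, of total weight $\frac12\|\partial Z\|_1$. Each has at most $\ell$ edges, since the network is two-way.

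{\it First inequality in Eq.~(\ref{eq:two}).} Let $J+E^m$ be the fluxes of a minimizer in Eq.~(\ref{eq:bs}) at $s=s_m$. Then
\be
|E^m|\le2s_mJ,\qquad\|\partial(J+E^m)\|_1=\beta_m\le\beta_{m+1}.
\ee
Removing cycles from $E^m-E^{m+1}$ produces $Z^m$ with
\be
|Z^m|\le3s_mJ,\qquad\|Z^m\|_1\le\ell\beta_{m+1}.
\ee
The sum $Z=\sum_{m\ge3}Z^m$ satisfies $|Z|\le\frac34J$, and $\partial Z=\partial E^3$ by telescoping. Furthermore,
\begin{align}
\sum_\alpha\frac{Z_\alpha^2}{J_\alpha}&\le2\sum_{m\ge3}\sum_\alpha|Z^m_\alpha|\sum_{m'\ge m}\frac{|Z^{m'}_\alpha|}{J_\alpha}\nonumber\\
&\le12\,\ell\sum_{m\ge3}s_m\beta_{m+1}\le24\,\ell\tilde B .
\end{align}
Next, remove cycles from $J+Z$. This gives $Y$ with $0\le Y\le J+Z\le2J$ and $\|Y\|_1\le\ell\beta_3/2\le4\ell\tilde B$. The flux $Q=J+Z-Y$ is nonnegative and balanced, so Eq.~(\ref{eq:chi}) yields
\be
D\le2\sum_\alpha\frac{Z_\alpha^2}{J_\alpha}+4\|Y\|_1\le64\,\ell\tilde B .
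\ee

{\it Second inequality in Eq.~(\ref{eq:two}).} For positive fluxes, the supremum in Eq.~(\ref{eq:D}) is attained at some $\xi$ \cite{maes1}. Set $x_\alpha=\nabla_\alpha\xi$ and $Q_\alpha=J_\alpha e^{x_\alpha}$. Stationarity with respect to $\xi$ gives $\partial Q=0$. Therefore $D=\sum_\alpha\psi_\alpha$, where $\psi_\alpha=\psi(Q_\alpha|J_\alpha)$.

We now regard $b_s$ as a function of the fluxes. Appendix \ref{appB} shows that, for positive $J$ and $J'$ with $e^{-\epsilon}J'\le J\le e^{\epsilon}J'$,
\be
b_{s+\kappa\epsilon}(J)\le e^{\kappa\epsilon}\,b_s(J'). \label{eq:stable}
\ee
Fix $0<s\le1/16$. Call an edge small if $|x_\alpha|\le s/\kappa$, large if $|x_\alpha|>s$, and medium otherwise. Let $J'$ equal $Q$ on small edges and $J$ elsewhere. Let $Q'$ equal $J$ on large edges and $Q$ elsewhere. Then $J'$ and $Q'$ differ only on medium edges, and $\|\partial Q'\|_1\le2\sum_{\rm large}|Q_\alpha-J_\alpha|$.

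Equation (\ref{eq:stable}) with $\epsilon=s/\kappa$ gives $2s\,b_{2s}(J)\le3\,b_s(J')\sinh s$. Applying Eqs.~(\ref{eq:lower}) and (\ref{eq:fenchel}) to $J'$ and $Q'$, we obtain
\be
2s\,b_{2s}(J)\le3\sum_{\rm medium}\psi_\alpha+6s\sum_{\rm large}|Q_\alpha-J_\alpha| .
\ee
We sum over $s=2^{-4},2^{-5},\dots$, so that the left-hand side becomes $\tilde B$. An edge is medium for at most $1+\log_2\kappa$ of these values. The values for which it is large add up to at most $2\min(|x_\alpha|,1)$. Thus
\be
\tilde B\le3(1+\log_2\kappa)D+12\sum_\alpha|Q_\alpha-J_\alpha|\min(|x_\alpha|,1). \label{eq:almost}
\ee
Finally, $\psi_\alpha=J_\alpha\int_0^{x_\alpha}ye^y\,dy$. For $x_\alpha\ne0$, the ratio $\psi_\alpha/|Q_\alpha-J_\alpha|$ is therefore the mean of $|y|$ between $0$ and $x_\alpha$, with weight $e^y$. If $|x_\alpha|\le1$, the weight varies by at most a factor $e$, so this mean is at least $|x_\alpha|/(2e)$. For a fixed sign of $x_\alpha$, the mean increases with $|x_\alpha|$. Hence the sum in Eq.~(\ref{eq:almost}) is at most $2eD\le6D$, and the second inequality follows.

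\section{\label{appB}Sensitivity to changes of the fluxes}

We prove Eq.~(\ref{eq:stable}). Choose $v\in[e^{-s},e^s]^n$ such that $z=\partial(vJ')$ has norm $b_s(J')$, and let $z_i^\pm$ be the positive and negative parts of $z_i$. If $z\ne0$, add a state $o$, with flux $z_i^+$ from $i$ to $o$ and flux $z_i^-$ from $o$ to $i$. Together with $vJ'$, these fluxes are balanced. Regarded as rates, they define an irreducible generator whose steady state is uniform.

Now replace $vJ'$ with $vJ$, leaving the added edges alone. Each rate changes by a factor between $e^{-\epsilon}$ and $e^\epsilon$. We claim that the new steady state $\rho$ can be scaled so that
\be
e^{-\kappa\epsilon}\le\rho\le e^{\kappa\epsilon}. \label{eq:rho}
\ee
Granting this, stationarity reads $\partial(\rho vJ)_i=\rho_iz_i^+-\rho_oz_i^-$. This vector has norm at most $e^{\kappa\epsilon}\|z\|_1$, and $\rho v$ is an admissible multiplier for $b_{s+\kappa\epsilon}(J)$. Equation (\ref{eq:stable}) follows.

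It remains to verify Eq.~(\ref{eq:rho}) with $\kappa$ replaced by $n$, and with $\kappa$ replaced by $3^{\ell+1}$. The first bound is standard \cite{ocinneide}. Steady probabilities are proportional to sums over rooted spanning trees \cite{schnak}, and each term is a product of at most $n$ rates.

For the second, take a depth-first search tree of $\mathcal G$. Its height is at most $\ell$, and every edge of $\mathcal G$ joins a state to one of its ancestors or descendants \cite{sparsity}. Placing $o$ above the root preserves this property, with height at most $\ell+1$. Consider any irreducible generator whose states can be arranged in a tree of height $d$ with this property. We show by induction that changing its rates by factors within $e^{\pm\epsilon}$ changes its steady state, normalized to one at the root, by factors within $e^{\pm(3^d-1)\epsilon}$.

The case $d=0$ is trivial. For $d\ge1$, no two states at depth $d$ are adjacent. For such a state $k$, with escape rate $w_k$, stationarity gives
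\be
\rho_k=\frac1{w_k}\sum_{j\ne k}w_{kj}\rho_j . \label{eq:leaf}
\ee
Substituting, the remaining entries of $\rho$ are stationary for the irreducible rates
\be
w_{ij}+\sum_{k\ \text{at depth}\ d}\frac{w_{ik}w_{kj}}{w_k}\qquad(i\ne j).
\ee
Each new edge joins two ancestors of the same state $k$, so the tree property persists with height $d-1$. The new rates change by factors within $e^{\pm3\epsilon}$. By induction, the remaining entries change by factors within $e^{\pm(3^d-3)\epsilon}$. Equation (\ref{eq:leaf}) contributes a further $e^{\pm2\epsilon}$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{jiuli} Luo Jiu-li, C. Van den Broeck and G. Nicolis, Z. Phys. B {\bf 56}, 165 (1984).

\bibitem{schnak} J. Schnakenberg, Rev. Mod. Phys. {\bf 48}, 571 (1976).

\bibitem{esposito} M. Esposito and C. Van den Broeck, Phys. Rev. E {\bf 82}, 011143 (2010).

\bibitem{dv} M. D. Donsker and S. R. S. Varadhan, Comm. Pure Appl. Math. {\bf 28}, 1 (1975).

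\bibitem{minep} C. Maes and K. Neto\v cn\'y, J. Math. Phys. {\bf 48}, 053306 (2007).

\bibitem{maes1} C. Maes, K. Neto\v cn\'y and B. Wynants, {\it Monotonicity of the dynamical activity}, arXiv:1102.2690.

\bibitem{maes2} C. Maes, K. Neto\v cn\'y and B. Wynants, Phys. Rev. Lett. {\bf 107}, 010601 (2011).

\bibitem{pe} M. Polettini and M. Esposito, {\it Nonconvexity of the relative entropy for Markov dynamics: A Fisher information approach}, Phys. Rev. E {\bf 88}, 012112 (2013), arXiv:1304.6262.

\bibitem{gorban} A. N. Gorban, P. A. Gorban and G. Judge, {\it Entropy: The Markov ordering approach}, arXiv:1003.1377; A. N. Gorban, {\it General H-theorem and entropies that violate the second law}, arXiv:1212.6767.

\bibitem{maeda} H. Maeda, S. Kodama and Y. Ohta, IEEE Trans. Circuits Syst. {\bf 25}, 372 (1978).

\bibitem{alradhawi} M. Ali Al-Radhawi and D. Angeli, IEEE Trans. Autom. Control {\bf 61}, 76 (2016), arXiv:1407.0662.

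\bibitem{blanchini} F. Blanchini and G. Giordano, Automatica {\bf 50}, 2482 (2014); Proc. IEEE Conf. Decision and Control (2015), doi:10.1109/CDC.2015.7402687.

\bibitem{bergh} J. Bergh and J. L\"ofstr\"om, {\it Interpolation Spaces: An Introduction} (Springer, Berlin, 1976).

\bibitem{dobrushin} R. L. Dobrushin, Theory Probab. Appl. {\bf 1}, 65 (1956).

\bibitem{lawler} G. F. Lawler and A. D. Sokal, Trans. Amer. Math. Soc. {\bf 309}, 557 (1988).

\bibitem{ocinneide} C. A. O'Cinneide, Numer. Math. {\bf 65}, 109 (1993).

\bibitem{sparsity} J. Ne\v set\v ril and P. Ossona de Mendez, {\it Sparsity: Graphs, Structures, and Algorithms} (Springer, Berlin, 2012), Chap.~6.

\end{thebibliography}

\end{document}
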